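# A Sharp Rank Inflation Threshold for Tensor Ring Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a polynomial-time algorithm must enlarge the target ranks in order to compute a tensor ring (TR) decomposition with a relative-error guarantee. If the smallest target rank is $r$, then cutting the ring there and running TT-SVD gives such a guarantee with the ranks multiplied by $r$. We prove that this is optimal for every $r\ge2$. Unless P = NP, no factor below $r$ is possible, whatever multiple of the optimal error is accepted. This holds for dense tensors with a fixed number of modes. We also prove that, for a tensor given in tensor train format, the smallest uniform TR rank and the smallest number of TR parameters are NP-hard to approximate within any constant factor. The proofs encode a unique game in a tensor and use the Schreier refinement theorem to extract a partial solution of the game from a ring with small ranks.

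## 1 Introduction

The tensor train (TT) decomposition writes each entry of a tensor as a product of small matrices (Oseledets, 2011). Its minimal ranks are ranks of unfoldings, and the TT-SVD algorithm finds an approximation whose error is close to the best possible. The tensor ring (TR) decomposition closes this product with a trace (Zhao et al., 2016). A ring can be much smaller than any train for the same tensor, which is the reason for using it.

It is less clear whether this saving can be found efficiently. Malik and Becker (2021) speed up alternating least squares (ALS) for rings by leverage score sampling. They prove a relative-error guarantee for each least squares step, but not for the final decomposition. SVD-based methods control the final error and pay for it in rank. In one experiment of Malik and Becker, such a method needed average ranks between 82 and 233 to match the error that ALS reached with rank 10. A global guarantee is always available by cutting the ring at its smallest rank and computing a train, but this gives up the saving entirely.

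In this paper we show that no efficient method has a better worst-case rank guarantee than this cut. Our contributions are the following:

- For every $r\ge2$, we prove that $r$ is the smallest rank inflation achievable in polynomial time when the smallest target rank is $r$, unless P = NP.
- We prove that the smallest uniform TR rank and the smallest number of TR parameters are NP-hard to approximate within any constant factor.
- We give a method for lower bounding TR ranks that can exceed the bound from unfoldings by an arbitrarily large constant factor.

## 2 Related Work

Mickelin and Karaman (2020) ask how TR ranks should be chosen and whether TT rounding has an efficient analogue for rings. They give a heuristic for the first problem, and a rounding procedure with an error bound but no rank guarantee for the second. Batselier (2018) gives examples in which rounding fails to recover minimal ranks. Our results show that every polynomial-time procedure fails on some inputs, by an arbitrarily large constant factor.

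Malik (2022) removes the exponential sample size from the guarantee of Malik and Becker (2021), again for single ALS steps. Chen et al. (2020) exhibit spurious local minima of the TR objective. Polynomial-time recovery is known under nondegeneracy or genericity assumptions (Chen et al., 2023; Chen et al., 2025). For arbitrary inputs, polynomial-time methods replace the network by a train or tree with larger ranks (Mahankali et al., 2024; Caro et al., 2026). Sets of rings with bounded ranks are in general not closed (Landsberg et al., 2012), and their minimal ranks need not be unique (Ye and Lim, 2018).

The CP rank is NP-hard to compute (Håstad, 1990) and to approximate within a small constant factor (Swernofsky, 2018). We are not aware of an earlier inapproximability result for TR ranks.

Our starting point is the Unique Games Conjecture of Khot (2002), recently proved in a preprint by OpenAI (2026), in the integer form of O'Donnell et al. (2011). A reader who prefers not to rely on that preprint can read "NP-hard" as "Unique-Games-hard" throughout. The degree reduction by expanders is due to Papadimitriou and Yannakakis (1991). Balance in gain graphs is a classical notion (Zaslavsky, 1989), and Grochow and Tucker-Foltz (2018) relate unique games to cohomology. Invariant subspaces of cores are also the basis of canonical forms for matrix product states (Pérez-García et al., 2007).

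## 3 Preliminaries

We write $\mathcal X$ for tensors and $\mathbf X$ for matrices, and we set $[I]=\{1,\dots,I\}$. Vectors are rows unless stated otherwise, and matrices act on them from the right. Hardness statements refer to Turing machines with rational inputs and outputs.

### 3.1 Tensor Ring Decomposition

A TR decomposition of an $I_1\times\cdots\times I_N$ tensor with ranks $(R_1,\dots,R_N)$ is an identity
$$
\mathcal X(i_1,\dots,i_N)=\operatorname{tr}\big(\mathbf G^{(1)}(i_1)\cdots\mathbf G^{(N)}(i_N)\big).
$$
Here $\mathbf G^{(n)}(i)$ is the $i$th lateral slice of the $n$th core. It has size $R_{n-1}\times R_n$, with $R_0=R_N$. We call $R_N$ the *closing rank*, so a train is a ring with closing rank 1. The *size* of the decomposition is its number of parameters, $\sum_n I_nR_{n-1}R_n$. Ranks can always be increased by padding with zeros.

Given target ranks, let $\mathrm{OPT}$ be the infimum of $\|\mathcal X-\mathcal Y\|_{\mathrm F}$ over all rings $\mathcal Y$ with those ranks.

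**Definition 1.** An algorithm has *inflation* $\lambda$ if, given $\mathcal X$ and target ranks $(R_1,\dots,R_N)$, it returns a ring whose $n$th rank is at most $\lambda R_n$ for every $n$ and whose error is at most $C\cdot\mathrm{OPT}$. The finite factor $C$ may depend on the input in any way.

The following upper bound is standard.

**Lemma 2.** *Let $r=\min_n R_n$. After a cyclic shift of the modes, TT-SVD has inflation $r$ with $C=\sqrt{N-1}$.*

To see this, shift so that $R_N=r$. The unfolding of a ring that separates its first $n$ modes from the rest has rank at most $rR_n$. The same unfolding of $\mathcal X$ is therefore within $\mathrm{OPT}$ of a matrix of that rank, and Theorem 2.2 of Oseledets (2011) gives the claim. If $\mathrm{OPT}=0$, Gaussian elimination can replace the SVDs, so the train is computed exactly over $\mathbb Q$.

### 3.2 Unique Games and Gain Graphs

**Definition 3.** A *gain graph* is a directed multigraph on $[L]$ in which each arc $e$ has an integer gain $c(e)$. Each arc has a reverse arc with the opposite gain, and each vertex $v$ has a loop $\ell_v$ of gain 0. A set $U\subseteq[L]$ is *balanced* if there is a potential $\phi:U\to\mathbb Z$ with $\phi(v)-\phi(u)=c(e)$ for every arc $e=(u,v)$ inside $U$. We write $\partial U$ for the set of vertices outside $U$ that have a neighbor in $U$.

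If a connected set is not balanced, then each of its vertices lies on a closed walk inside the set with nonzero total gain.

**Theorem 4** (O'Donnell et al., 2011, with OpenAI, 2026). *For every $\eta>0$ there is a constant $c_{\max}$ for which the following is NP-hard. Given a list of equations $z_y-z_x=c$ with integers $|c|\le c_{\max}$, distinguish whether some integer assignment satisfies at least a $1-\eta$ fraction of them, or every integer assignment satisfies at most an $\eta$ fraction.*

Weights on the equations are removed in the usual way, by rounding them and repeating equations. We use the theorem in the following form.

**Lemma 5.** *There are absolute constants $\Delta$ and $\kappa$ such that the following is NP-hard for every $\eta>0$. Given a gain graph with out-degrees at most $\Delta$ and gains bounded in terms of $\eta$, distinguish between these cases:*

- *(Yes) There is a set $F$ with $|F|\le\eta L$ whose complement is balanced.*
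- *(No) Every balanced set $U$ satisfies $|U|\le\eta L+\kappa|\partial U|$.*

## 4 Hardness of Tensor Ring Decomposition via Unique Games

Fix a gain graph and integers $r,t\ge2$. For an arc $e=(u,v)$, let $\mathbf M(e)$ be the matrix with rows and columns indexed by $[L]\times[r]$ whose only nonzero entries are
$$
\mathbf M(e)\big((u,a),(v,a)\big)=a^{c(e)},\qquad a\in[r].
$$
Define a tensor with $N=t+2$ modes by
$$
\mathcal X(i,e_1,\dots,e_t,i')=\big(\mathbf M(e_1)\cdots\mathbf M(e_t)\big)(i,i'), \tag{1}
$$
where $i,i'\in[L]\times[r]$ and each $e_n$ is an arc.

This tensor is a sum of $r$ trains of rank $L$, one for each $a$. All of them list the walks of length $t$, and the $a$th gives weight $a^g$ to a walk of total gain $g$. On a balanced set these weights differ only by a rescaling at the two ends of the walk. A ring can then keep one train instead of $r$ and use the closing rank to remember $a$.

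**Lemma 6.** *Suppose that the out-degrees are at most $\Delta$ and that the complement of $F$ is balanced. Then $\mathcal X$ has a rational TR decomposition with closing rank $r$ and all other ranks at most $L+(r-1)\Delta^t|F|$.*

The main work is the converse. An arbitrary ring need not respect the vertices of the graph or the splitting into $r$ trains. Nevertheless, all of its savings are accounted for by balanced sets with small boundaries.

**Lemma 7.** *Suppose that $\mathcal X$ has a complex TR decomposition with ranks $(R_1,\dots,R_N)$ and $R_N\le W$. Let $q=W3^{W-1}$. Then for each $n\in[t-1]$ there are a balanced set $U_n$ and a set $Z_n\supseteq\partial U_n$ such that*
$$
R_{n+1}\ge r\big(L-|U_n|-|Z_n|\big),\qquad\sum_{n=1}^{t-1}|Z_n|\le2qrL .
$$

The last bound does not depend on $t$, so most of the sets $Z_n$ are small when $t$ is large. Combining the three lemmas gives our main result.

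**Theorem 8.** *Let $W\ge r\ge2$ be integers and let $\varepsilon\in(0,1)$. There is an $N$ for which the following is NP-hard. Given all entries of a rational $N$-way tensor and an integer $R\ge r$, distinguish between these cases:*

- *(Yes) The tensor has a rational TR decomposition with ranks $(R,\dots,R,r)$.*
- *(No) In every complex TR decomposition with closing rank at most $W$, all but at most $\varepsilon N$ of the ranks are at least $(r-\varepsilon)R$.*

**Corollary 9.** *Let $r\ge2$ and $1\le\lambda<r$. Unless P = NP, no polynomial-time algorithm has inflation $\lambda$ for target ranks with minimum $r$, even on dense tensors with a suitable fixed number of modes.*

Together with Lemma 2, this shows that the threshold is exactly $r$. The same conclusion holds for randomized algorithms unless NP = RP. All proofs are given in Section A of the supplement.

### 4.1 Uniform Ranks and Number of Parameters

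In practice all target ranks are often equal, or only the size of the ring matters. The closing rank may then be large, and Theorem 8 does not apply directly. We deal with this by inserting many extra modes that use up most of the room at the closing rank.

**Theorem 10.** *For every constant $\lambda\ge1$ the following is NP-hard. Given a rational tensor in TT format and integers $R$ and $S$, distinguish between these cases:*

- *(Yes) The tensor has a rational TR decomposition with all ranks at most $R$ and size at most $S$.*
- *(No) Every complex TR decomposition has a rank greater than $\lambda R$ and size greater than $\lambda S$.*

Since a train is a ring, this also rules out rounding procedures that come within a constant factor of the smallest exact ring.

### 4.2 Comparison of Guarantees

Table 1 compares the guarantees for the complete decomposition.

*Table 1: Worst-case guarantees for target ranks with minimum $r\ge2$.*

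| Method | Ranks returned | Error guarantee |
|---|---|---|
| TR-ALS, with or without sampling | $R_n$ | for single least squares steps only |
| TT-SVD after a cut | at most $rR_n$ | $\sqrt{N-1}\cdot\mathrm{OPT}$ |
| Any polynomial-time method | at most $\lambda R_n$, $\lambda<r$ | no multiple of $\mathrm{OPT}$, unless P = NP |

The tensor in (1) is nonnegative and has at most $r\Delta^tL$ nonzero entries. Nonnegativity and sparsity therefore do not help in Theorem 8.

**Remark 11** (Scope). Our results concern exact decompositions and purely relative errors. They give no lower bound on the distance from a No instance to the rings of small rank. In particular, they do not exclude algorithms that may add $\delta\|\mathcal X\|_{\mathrm F}$ to the error. The number of modes is a large constant in Theorem 8 and grows polynomially in Theorem 10.

## 5 Conclusion

We have shown that the rank inflation obtained by cutting a ring into a train is the best that a polynomial-time algorithm with a relative-error guarantee can achieve. We have also shown that the uniform TR rank and the TR size admit no constant-factor approximation. Global guarantees of this kind with smaller ranks must therefore use assumptions on the data.

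Two questions remain open. For uniform target rank $R$, the best inflation exceeds every constant and is at most $R$, and we do not know its rate of growth. We also do not know the threshold when an additive error is allowed.

## References

Batselier, K. The trouble with tensor ring decompositions. arXiv:1811.03813, 2018.

Caro, M. C., McHugh, N., and Strelchuk, S. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165, 2026.

Chen, H., Chen, S., and Zhang, A. R. A provably efficient method for tensor ring decomposition and its applications. Preprint, 2025.

Chen, S., Li, J., Li, Y., and Zhang, A. R. Learning polynomial transformations. *STOC*, 2023. arXiv:2204.04209.

Chen, Z., Li, Y., and Lu, J. Tensor ring decomposition: optimization landscape and one-loop convergence of alternating least squares. *SIAM J. Matrix Anal. Appl.*, 2020.

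Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.

Grochow, J. A. and Tucker-Foltz, J. Computational topology and the Unique Games Conjecture. *SoCG*, 2018.

Håstad, J. Tensor rank is NP-complete. *J. Algorithms*, 1990.

Khot, S. On the power of unique 2-prover 1-round games. *STOC*, 2002.

Landsberg, J. M., Qi, Y., and Ye, K. On the geometry of tensor network states. *Quantum Inf. Comput.*, 2012.

Lang, S. *Algebra*, 3rd edition. Springer, 2002.

Mahankali, A. V., Woodruff, D. P., and Zhang, Z. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. *ITCS*, 2024.

Malik, O. A. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.

Malik, O. A. and Becker, S. A sampling-based method for tensor ring decomposition. *ICML*, 2021.

Mickelin, O. and Karaman, S. On algorithms for and computing with the tensor ring decomposition. *Numer. Linear Algebra Appl.*, 2020.

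O'Donnell, R., Wu, Y., and Zhou, Y. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. *CCC*, 2011.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

Oseledets, I. V. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.

Papadimitriou, C. H. and Yannakakis, M. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

Pérez-García, D., Verstraete, F., Wolf, M. M., and Cirac, J. I. Matrix product state representations. *Quantum Inf. Comput.*, 2007.

Swernofsky, J. Tensor rank is hard to approximate. *APPROX*, 2018.

Ye, K. and Lim, L.-H. Tensor network ranks. arXiv:1801.02662, 2018.

Zaslavsky, T. Biased graphs. I. Bias, balance, and gains. *J. Combin. Theory Ser. B*, 1989.

Zhao, Q., Zhou, G., Xie, S., Zhang, L., and Cichocki, A. Tensor ring decomposition. arXiv:1606.05535, 2016.

---

# Supplementary Material

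## A Missing Proofs

We begin with the algebraic tools and then prove the statements of the main text in order.

### A.1 Representations

A *representation* $V$ over finite alphabets $\Sigma_1,\dots,\Sigma_t$ consists of finite-dimensional complex spaces $V_0,\dots,V_t$, together with a linear map $V_{n-1}\to V_n$ for each $n\in[t]$ and each letter of $\Sigma_n$. Consecutive cores of a ring form a representation.

A *subrepresentation* is a family of subspaces that these maps respect. A *homomorphism* is a family of linear maps that commutes with them. Quotients and direct sums are formed one space at a time, and a *subquotient* is a quotient of a subrepresentation. A *chain of length* $p$ is a sequence of subrepresentations $0=V^0\subseteq\dots\subseteq V^p=V$, with repetitions allowed. Its *factors* are the quotients $V^j/V^{j-1}$.

Representations are modules over a path algebra, so the Schreier refinement theorem applies to them. We state it in the form given by its usual proof through the Zassenhaus lemma (Lang, 2002).

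**Lemma 12** (Schreier). *Take two chains of lengths $p$ and $p'$ in the same representation. One can split every factor of the first into $p'$ factors and every factor of the second into $p$ factors, so that the $j$th piece of the $i$th factor of the first chain is isomorphic to the $i$th piece of the $j$th factor of the second.*

**Lemma 13.** *Let $M$ be a subquotient of $V^{\oplus W}$. Then there are a chain of length $q=W3^{W-1}$ in $M$ and a chain in $V$ such that every factor of the former is isomorphic to a factor of the latter.*

*Proof.* Write $M=P/Q$. Apply Lemma 12 to the chain $0\subseteq Q\subseteq P\subseteq V^{\oplus W}$ and to the chain of partial direct sums, whose $W$ factors all equal $V$. This splits $M$ into $W$ factors. The $k$th is isomorphic to the middle factor of a chain $\mathcal C_k$ of length 3 in $V$.

Put $\mathcal D_1=\mathcal C_1$. For $k\ge2$, let $\mathcal D_k$ be the refinement of $\mathcal D_{k-1}$ obtained by applying Lemma 12 to $\mathcal D_{k-1}$ and $\mathcal C_k$. It has length $3^k$. The middle factor of $\mathcal C_k$ splits into $3^{k-1}$ pieces, each isomorphic to a factor of $\mathcal D_k$. Each factor of $\mathcal D_k$ in turn splits into $3^{W-k}$ factors of $\mathcal D_W$.

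Transporting these splittings along the isomorphisms divides each of the $W$ factors of $M$ into $3^{W-1}$ pieces. All of them are isomorphic to factors of $\mathcal D_W$. ∎

### A.2 Proof of Lemma 5

There are constants $d_0,h_0>0$ such that, for every $m$, one can construct in polynomial time an $m$-vertex multigraph of degree at most $d_0$ in which every set $A$ with $|A|\le m/2$ has at least $h_0|A|$ outgoing edges (Dinur, 2007).

Take a system from Theorem 4. For each equation $z_y-z_x=c$, create two vertices, called *partners*. Put one in the *cloud* of $x$ and the other in the cloud of $y$. Join them by an arc of gain $c$ from the first to the second, and add its reverse. Place one of the above expanders on each cloud, with all gains 0, and add the loops. There are $L/2$ equations, and the out-degrees are at most $\Delta=d_0+2$.

Suppose that an assignment violates at most an $\eta$ fraction of the equations. Let $F$ consist of the vertices of the violated equations, so that $|F|\le\eta L$. Giving each vertex the value of its variable shows that the complement of $F$ is balanced.

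Now suppose that every assignment satisfies at most an $\eta$ fraction, and let $U$ be balanced with potential $\phi$. Within each cloud, partition the vertices of $U$ into level sets of $\phi$. Call a vertex of $U$ *minor* if its level set contains at most half of its cloud. Let $\mu$ be the number of minor vertices. An expander edge that leaves a level set has gain 0, so it must end in $\partial U$. Hence $h_0\mu\le d_0|\partial U|$.

If a cloud has a level set containing more than half of it, assign that value of $\phi$ to its variable. Assign 0 to the other variables. An equation is satisfied whenever both of its vertices are non-minor vertices of $U$. Such equations therefore contain at most $\eta L$ vertices in total. Every other vertex of $U$ is minor, or is the partner of a minor vertex, or is the partner of a vertex in $\partial U$. Thus
$$
|U|\le\eta L+2\mu+|\partial U|\le\eta L+(1+2d_0/h_0)\,|\partial U|. \qquad∎
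$$

### A.3 Proof of Lemma 6

Let $\phi$ be a potential on the complement of $F$. For $0\le n\le t$, let $T_n$ be the set of vertices within distance $t-n$ of $F$. Then $F\subseteq T_n$ and $|T_n|\le\Delta^t|F|$. If $(u,v)$ is an arc and $u\notin T_{n-1}$, then $v\notin T_n$.

Index the $(n+1)$st rank by the following *states*: the pairs $(v,a)$ with $v\in T_n$ and $a\in[r]$, and the vertices $v\notin T_n$. There are $L+(r-1)|T_n|$ states. Index the closing rank by $[r]$. The nonzero entries of the cores are as follows.

- The slice $\mathbf G^{(1)}(v,a)$ has one nonzero entry, in row $a$. It equals $1$ in column $(v,a)$ if $v\in T_0$, and $a^{-\phi(v)}$ in column $v$ otherwise.
- Let $n\in[t]$ and $e=(u,v)$ with $u\in T_{n-1}$. For each $a$, row $(u,a)$ of $\mathbf G^{(n+1)}(e)$ has the entry $a^{c(e)}$ in column $(v,a)$ if $v\in T_n$, and the entry $a^{c(e)-\phi(v)}$ in column $v$ otherwise.
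- Let $n\in[t]$ and $e=(u,v)$ with $u\notin T_{n-1}$. Then $\mathbf G^{(n+1)}(e)$ has the entry $1$ in row $u$ and column $v$.
- The slice $\mathbf G^{(N)}(v,a)$ has one nonzero entry, in column $a$. It equals $1$ in row $(v,a)$ if $v\in T_t$, and $a^{\phi(v)}$ in row $v$ otherwise.

Consider the product $\mathbf G^{(1)}(v_0,a)\mathbf G^{(2)}(e_1)\cdots\mathbf G^{(n+1)}(e_n)$. It vanishes unless $e_1,\dots,e_n$ is a walk starting at $v_0$. Suppose that this walk ends at $v$ and has total gain $g$. By induction on $n$, the product has a single nonzero entry, in row $a$. This entry is $a^g$ in column $(v,a)$ if $v\in T_n$, and $a^{g-\phi(v)}$ in column $v$ otherwise. For a slice of the third kind, the induction step uses $c(e)=\phi(v)-\phi(u)$, which holds because $u,v\notin F$.

Now take $n=t$, multiply by $\mathbf G^{(N)}(v',a')$, and take the trace. The result is $a^g$ if $(v',a')=(v,a)$, and 0 otherwise. This agrees with (1). ∎

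### A.4 Proof of Lemma 7

Pad the ring so that $R_N=W$. All alphabets below are the set of arcs. Let $V$ be the representation with $V_n=\mathbb C^{R_{n+1}}$ and maps $\mathbf G^{(n+1)}(e):V_{n-1}\to V_n$. Let $M$ be the representation with $M_n=\mathbb C^{[L]\times[r]}$ and maps $\mathbf M(e)$.

For $x\in\mathbb C^r$, write $\iota_v(x)$ for the vector that has $x$ in block $v$ and zeros elsewhere. Put $\mathbf D=\operatorname{diag}(1,\dots,r)$. An arc $e=(u,v)$ sends $\iota_u(x)$ to $\iota_v(x\mathbf D^{c(e)})$ and annihilates all other blocks.

**Step 1: $M$ is a subquotient of $V^{\oplus W}$.** Identify $V_n^{\oplus W}$ with the $W\times R_{n+1}$ matrices. Let $P_n$ be the span of the products
$$
\mathbf G^{(1)}(i)\,\mathbf G^{(2)}(e_1)\cdots\mathbf G^{(n+1)}(e_n). \tag{2}
$$
These spaces form a subrepresentation $P$. Define a linear map $\pi_n:P_n\to M_n$ by
$$
\pi_n(\mathbf Z)(v,a)=\operatorname{tr}\big(\mathbf Z\,\mathbf G^{(n+2)}(\ell_v)\cdots\mathbf G^{(t+1)}(\ell_v)\,\mathbf G^{(N)}(v,a)\big),
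$$
where there are $t-n$ loop factors. The matrix $\mathbf M(\ell_v)$ is the projection onto block $v$. By (1), $\pi_n$ therefore sends the product (2) to row $i$ of $\mathbf M(e_1)\cdots\mathbf M(e_n)$. Hence $\pi$ is a homomorphism. It is onto, because $i=(v,a)$ followed by loops at $v$ gives the $(v,a)$th basis vector.

Take the chain $M^0\subseteq\dots\subseteq M^q$ given by Lemma 13 and put $C^j=M^j/M^{j-1}$. Call $j$ *repeated* if $C^j\cong C^{j'}$ for some $j'\ne j$. The factors that are not repeated are isomorphic to distinct factors of one chain in $V$. Consequently
$$
R_{n+1}\ge\sum_{j\text{ not repeated}}\dim C^j_n. \tag{3}
$$

**Step 2: Quiet vertices.** Define
$$
M^j(n,v)=\{x\in\mathbb C^r:\iota_v(x)\in M^j_n\}.
$$
Since $M^j$ is a subrepresentation, every arc $e=(u,v)$ satisfies
$$
M^j(n,u)\,\mathbf D^{c(e)}\subseteq M^j(n+1,v). \tag{4}
$$
Applying this to loops shows that $M^j(n,v)$ is nondecreasing in $n$.

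For $n\in[t-1]$, call $v$ *quiet at* $n$ if $M^j(n-1,v)=M^j(n,v)=M^j(n+1,v)$ for all $j$. Let $Z_n$ be the set of vertices that are not quiet at $n$. For fixed $v$, the integer $\sum_{j=1}^q\dim M^j(n,v)$ is nondecreasing in $n$ and lies between $0$ and $qr$. Each increase puts $v$ in at most two of the sets $Z_n$. Hence $\sum_n|Z_n|\le2qrL$.

Fix $n$ for the rest of the proof. For quiet $v$, put
$$
\Lambda^j_v=M^j(n,v)/M^{j-1}(n,v).
$$
These are the factors of a flag in $\mathbb C^r$, so $\sum_j\dim\Lambda_v^j=r$.

**Step 3: The spaces $\Lambda^j_v$ can be recognized inside $C^j$.** Let $v$ be quiet and let $m\in\{n,n+1\}$. By the definition of $M^{j-1}(m,v)$, the map $\iota_v$ induces an embedding $\Lambda^j_v\to C^j_m$.

The image of $M^j_{m-1}$ under $\mathbf M(\ell_v)$ contains $\iota_v(M^j(m-1,v))$ and is contained in $\iota_v(M^j(m,v))$. These two spaces are equal because $v$ is quiet. Thus

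> the embedded copy of $\Lambda^j_v$ in $C^j_m$ is exactly the image of the map $C^j_{m-1}\to C^j_m$ belonging to the letter $\ell_v$.

The copies for different quiet vertices are linearly independent in $C_n^j$. Indeed, suppose that $\sum_v\iota_v(x_v)\in M^{j-1}_n$, where the sum runs over quiet vertices. Applying $\mathbf M(\ell_v)$ gives $x_v\in M^{j-1}(n+1,v)=M^{j-1}(n,v)$ for each $v$. Therefore
$$
\dim C^j_n\ge\sum_{v\notin Z_n}\dim\Lambda^j_v. \tag{5}
$$

**Step 4: Repeated factors vanish on unbalanced components.** Let $\psi:C^j\to C^{j'}$ be an isomorphism with $j\ne j'$. It carries the image of each letter in $C^j$ onto the image of the same letter in $C^{j'}$. By Step 3, it restricts to isomorphisms
$$
\psi_{m,v}:\Lambda^j_v\to\Lambda^{j'}_v
$$
for all quiet $v$ and $m\in\{n,n+1\}$.

Let $e=(u,v)$ be an arc between quiet vertices. By (4), $\mathbf D^{c(e)}$ maps the flag at $u$ into the flag at $v$. The letter $e$ acts from the copy of $\Lambda^j_u$ in $C^j_n$ to the copy of $\Lambda^j_v$ in $C^j_{n+1}$ by the induced map, and the same is true for $j'$. Since $\psi$ commutes with $e$,
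$$
\psi_{n+1,v}\big(x\mathbf D^{c(e)}\big)=\psi_{n,u}(x)\,\mathbf D^{c(e)}\qquad\text{for }x\in\Lambda^j_u. \tag{6}
$$
Taking $e=\ell_v$ gives $\psi_{n+1,v}=\psi_{n,v}$. We can therefore compose (6) along walks through quiet vertices.

Suppose that $v$ lies in an unbalanced connected component of the subgraph induced by the quiet vertices. Choose a closed walk at $v$ in this component with total gain $g\ne0$. Then $\mathbf D^g$ preserves the flag at $v$, and the maps that it induces on $\Lambda^j_v$ and $\Lambda^{j'}_v$ are similar.

The characteristic polynomials of the maps induced on $\Lambda_v^1,\dots,\Lambda_v^q$ multiply to the characteristic polynomial of $\mathbf D^g$. Its roots $1,2^g,\dots,r^g$ are distinct. Two different factors of the flag thus have no eigenvalue in common. It follows that $\Lambda^j_v=\Lambda^{j'}_v=0$.

**Step 5: Counting.** Let $U_n$ be the union of the balanced components of the quiet subgraph. It is balanced, and $\partial U_n\subseteq Z_n$. For $v\notin U_n\cup Z_n$, Step 4 gives
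$$
\sum_{j\text{ not repeated}}\dim\Lambda^j_v=r.
$$
Summing over these vertices and using (3) and (5) yields $R_{n+1}\ge r(L-|U_n|-|Z_n|)$. ∎

### A.5 Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* Put $\theta=\varepsilon/(3r)$ and $q=W3^{W-1}$. Choose $t$ so that
$$
3+2(\kappa+1)qr/\theta\le\varepsilon t,
$$
and then put $\eta=\theta/(r\Delta^t)$. This order of choices is possible because $\Delta$ and $\kappa$ do not depend on $\eta$.

Take a graph from Lemma 5. By repeating the equations in its construction, we may assume that $L\ge r$. Output the tensor (1) and $R=\lfloor(1+\theta)L\rfloor$. Since $N=t+2$ is constant and the gains are bounded, all entries can be written down in polynomial time.

In the Yes case, Lemma 6 gives closing rank $r$, and the other ranks are at most $L+(r-1)\Delta^t\eta L\le(1+\theta)L$. They are integers, so they are at most $R$.

In the No case, consider a decomposition with closing rank at most $W$. Lemmas 5 and 7 give
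$$
R_{n+1}\ge r\big(L-\eta L-(\kappa+1)|Z_n|\big)\qquad\text{for }n\in[t-1].
$$
At most $2(\kappa+1)qr/\theta$ values of $n$ have $(\kappa+1)|Z_n|>\theta L$. For every other $n$,
$$
R_{n+1}\ge r(1-2\theta)L\ge r(1-3\theta)(1+\theta)L\ge(r-\varepsilon)R.
$$
Together with $R_1$, $R_{N-1}$ and $R_N$, at most $\varepsilon t\le\varepsilon N$ ranks are exceptions. ∎

*Proof of Corollary 9.* Apply Theorem 8 with $W=r^2$ and $0<\varepsilon<r-\lambda$, where also $\varepsilon<1$. Run the algorithm with target ranks $(R,\dots,R,r)$ and check in polynomial time whether its output equals the input tensor. In the Yes case it must, because $\mathrm{OPT}=0$. In the No case it cannot, because its closing rank is at most $W$ and all its ranks are below $(r-\varepsilon)R$. ∎

### A.6 Proof of Theorem 10

Consider representations whose alphabets all equal $[s]$, with the steps grouped into consecutive *pairs*. Let $B$ be the representation with spaces $\mathbb C,\mathbb C^s,\mathbb C,\mathbb C^s,\dots,\mathbb C$. The first letter $\beta$ of a pair acts as the $\beta$th unit row, and the second letter $\gamma$ acts as the $\gamma$th unit column. A pair therefore acts as $\delta_{\beta\gamma}$.

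If $f$ is a formal linear combination of words on a run of consecutive steps, let $V(f)$ be the corresponding combination of products of maps in $V$. Concatenation of words corresponds to matrix multiplication.

**Lemma 14.** *Let $b,h\ge1$ be integers, and let $V$ be a representation on at least $(3b)^h$ pairs. Suppose that $V$ has dimension at most $b$ at the start of each pair and less than $hs$ in the middle of each pair. Then there is a combination $f$ of words of full length with $B(f)=1$ and*
$$
\operatorname{rank}V(f)\le w_h:=3^{h+1}-3.
$$

*Proof.* We use induction on $h$. It is enough to find $f$ on some run of consecutive pairs. Filling the other pairs with the letters $(1,1)$ preserves $B(f)$ and does not increase the rank.

Take $b$ consecutive blocks of $3(3b)^{h-1}$ pairs each, and let $u_1,\dots,u_b$ span the space at the start of the first block. For $i=1,\dots,b$ in turn, try to choose $f_i$ on the $i$th block with
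$$
B(f_i)=1,\qquad u_iV(f_1\cdots f_i)=0.
$$
If this always succeeds, then $V(f_1\cdots f_b)=0$ and we are done.

Otherwise there are a block and a vector $u$ at its start such that $uV(g)=0$ implies $B(g)=0$ for every $g$ on that block. The same implication holds for $g$ on an initial segment of the block. This is because any $g$ with $B(g)\ne0$ can be extended by a word to the whole block while keeping $B$ nonzero.

Restrict $V$ to this block, and let $P$ be the subrepresentation generated by $u$. By the implication above, $uV(g)\mapsto B(g)$ is a well-defined homomorphism from $P$ onto $B$. Let $Q$ be its kernel. Since $B$ has dimension $s$ in the middle of each pair, this situation cannot occur when $h=1$. That settles the base case.

For $h\ge2$, the representation $V'=Q\oplus V/P$ satisfies the dimension bounds with $h-1$ in place of $h$. Divide the block into three equal runs. By induction, there are $g_1,g_2,g_3$ on these runs with $B(g_i)=1$ and $\operatorname{rank}V'(g_i)\le w_{h-1}$.

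In bases adapted to $Q\subseteq P\subseteq V$, write $V(g_i)=\mathbf A_i+\mathbf N_i$. Here $\mathbf A_i$ is block diagonal, with rank at most $w_{h-1}+1$, and $\mathbf N_i$ is strictly block triangular with three block rows and columns. Since $\mathbf N_1\mathbf N_2\mathbf N_3=0$,
$$
V(g_1g_2g_3)=\mathbf A_1V(g_2g_3)+\mathbf N_1\mathbf A_2V(g_3)+\mathbf N_1\mathbf N_2\mathbf A_3 .
$$
This matrix has rank at most $3(w_{h-1}+1)\le w_h$. ∎

*Proof of Theorem 10.* We may assume that $\lambda$ is an integer. Put
$$
r=3\lambda+1,\qquad h=24\lambda r^2+1,\qquad W=3^{h+1},\qquad\varepsilon=1/8.
$$
Let $(\mathcal X,R)$ be the instance from the proof of Theorem 8 with these parameters. The choice of $t$ there gives $N\ge24$. Put $s=\lfloor R/r\rfloor$, so that $rs\le R\le2rs$, and put $b=hs$.

Pad all modes of $\mathcal X$ with zero slices to a common size $I\ge2(3b)^h$ that is polynomial in $L$. This does not change the ranks that $\mathcal X$ admits. Let $k=NI$ and define
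$$
\mathcal Y(i_1,\dots,i_N,\beta_1,\gamma_1,\dots,\beta_k,\gamma_k)=\mathcal X(i_1,\dots,i_N)\prod_{j=1}^k\delta_{\beta_j\gamma_j},
$$
where $\beta_j,\gamma_j\in[s]$. The formula (1) and the representation $B$ give a train of polynomial size for $\mathcal Y$. Output this train together with $R$ and $S=3kR^2$.

In the Yes case, append to the ring for $\mathcal X$ the Kronecker products of the $r\times r$ identity matrix with the maps of $B$. The new ranks are $r$ and $rs$, both at most $R$. The size is at most $NIR^2+2kr^2s^2\le S$.

In the No case, suppose that $\mathcal Y$ has a ring with all ranks at most $\lambda R$, or a ring of size at most $\lambda S$. Call a pair *good* if the ranks at its start and in its middle are both less than $hs$.

Under the first assumption all pairs are good, since $\lambda R\le2\lambda rs$. Under the second, at least half of the pairs use at most $6\lambda R^2\le24\lambda r^2s^2$ parameters each. The first core of a pair has $s$ times the product of the two ranks as its number of parameters. All ranks are positive because $\mathcal Y\ne0$. These pairs are therefore good. In both cases there are at least $k/2\ge(3b)^h$ good pairs.

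Fix the indices of every other pair to $(1,1)$ and absorb its slices into the preceding core. The good pairs then form a representation $V$ to which Lemma 14 applies. For the resulting $f$, linearity gives
$$
\mathcal X(i_1,\dots,i_N)=\operatorname{tr}\big(\mathbf G^{(1)}(i_1)\cdots\mathbf G^{(N)}(i_N)\,V(f)\big),\qquad\operatorname{rank}V(f)\le W.
$$
Factor $V(f)$ through a space of dimension $W$, and absorb the two factors into the $N$th and first cores. This gives a ring for $\mathcal X$ with closing rank $W$ and with the same ranks $R_1,\dots,R_{N-1}$ as the ring for $\mathcal Y$.

By Theorem 8, all but at most $N/8$ of these ranks are at least $(r-1)R=3\lambda R$. In particular, some rank exceeds $\lambda R$. Moreover, at least $N-2-N/4\ge N/2$ of the cores $2,\dots,N-1$ have both ranks at least $3\lambda R$. The ring for $\mathcal Y$ therefore has size at least
$$
\tfrac12NI\cdot9\lambda^2R^2=\tfrac92\lambda^2kR^2>\lambda S.
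$$
Both assumptions are contradicted, which completes the proof. ∎
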